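\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for gradient descent with\\ directional Gaussian smoothing via the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran, Du and Zhang showed that gradient descent with directional Gaussian smoothing (DGS), applied to a strongly convex function plus periodic noise, converges linearly to a neighborhood of the minimizer whose size is governed by the period. We give a short proof of their theorem. The smoothed noise is compared with a single sine wave through the maximum principle for the heat equation, and the iteration is treated as a perturbed contraction. No Fourier series or special function estimates are needed, and the constants improve. The original proof also uses a Gauss--Hermite error bound that does not follow from the hypotheses of the theorem. By viewing the quadrature rule as a random variable, we obtain the theorem without that bound.
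\end{abstract}

\section{Introduction}
Consider the problem
\[
\min_{\bm x\in\R^d}\phi(\bm x),
\]
where $\phi$ is strongly convex, but only the values of $F=\phi+\epsilon$ can be observed. When the noise $\epsilon$ oscillates rapidly, $\nabla F$ says little about $\nabla\phi$. The directional Gaussian smoothing (DGS) gradient of \cite{ZTLZ} addresses this by smoothing $F$ along $d$ orthogonal lines and computing the $d$ resulting slopes with Gauss--Hermite (GH) quadrature.

In \cite[Theorem 4.4]{TDZ}, Tran, Du and Zhang analyzed gradient descent with this search direction under periodic noise.\footnote{All numbering and comments refer to the arXiv version of \cite{TDZ}. We have not compared it with the journal version.} Their estimate of the noise passes through a Fourier expansion, bounds on the coefficients, termwise Gaussian integrals, a comparison of a series with an integral, and a bound on the complementary error function. Their estimate of the iterates expands the squared distance to the minimizer and combines Young's inequality with three convexity inequalities. The smoothing bias and the quadrature error are taken from the literature.

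In this paper, we prove the same theorem from three observations.
\begin{enumerate}
\item The odd part of the noise is dominated by one arch of a sine wave, and Gaussian smoothing preserves this domination.
\item The GH rule is the law of a random variable that shares its low moments with the Gaussian.
\item An exact gradient step is a contraction.
\end{enumerate}
The first and third replace the two calculations just described by a few lines each. The second gives the bias in one line. It also lets us dispense with the quadrature bound used in \cite{TDZ}, which needs more smoothness than the theorem assumes. A reader who grants that bound can skip Proposition \ref{prop:GH} altogether (see Remark \ref{rem:C}).

\medskip
\textbf{Literature review.} The closest work is \cite{TDZ}, and we know of no other proof of its theorem. The effect of smoothing on strongly convex functions with oscillating perturbations was also studied in \cite{MG}. Gradient descent with $d$-dimensional Gaussian smoothing was analyzed in \cite{SDW}, which also reviews the well-known link with the heat equation.

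The tools used here are classical, and our contribution is the way they are combined. Bounding the gradient of a solution of a parabolic equation by a barrier for its differences is due to Kruzhkov \cite{Kr}. Andrews and Clutterbuck \cite[Theorem 2]{AC} gave a sharp version for periodic solutions. Proposition \ref{prop:exact} is a linear special case of their estimate, which we prove directly. The contraction argument for inexact gradients appears, for example, in \cite{SLB}, and randomized zeroth-order methods were recently treated as perturbed gradient descent in \cite{FBS}. Lemma \ref{lem:bias} is the Taylor argument of \cite[Lemma 3]{NS}, applied also to the quadrature rule. Deducing the convergence of Gaussian quadrature from its moments is an idea that goes back to Stieltjes. For integrands of finite smoothness, the worst-case GH error decays only algebraically \cite{KSG}.

\medskip
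\textbf{Paper organization.} Section \ref{sec:alg} fixes the notation and recalls the algorithm. Section \ref{sec:noise} bounds the contribution of the noise. Section \ref{sec:conv} proves the theorem and then comments on the other two noise models of \cite{TDZ}. Section \ref{sec:end} concludes.

\section{The DGS algorithm}\label{sec:alg}
The hypotheses on $\phi$ are those of \cite{TDZ} and are in force throughout.

\begin{assumption}[Smoothness and strong convexity]\label{as:phi}
The function $\phi$ is differentiable, and there are $L,\tau>0$ such that, for all $\bm x,\bm y\in\R^d$,
\[
\|\nabla\phi(\bm x)-\nabla\phi(\bm y)\|\le L\|\bm x-\bm y\|,\qquad
\phi(\bm y)\ge\phi(\bm x)+\langle\nabla\phi(\bm x),\bm y-\bm x\rangle+\frac\tau2\|\bm y-\bm x\|^2 .
\]
\end{assumption}
In particular $\tau\le L$, and $\phi$ has a unique minimizer $\bm x^*$.

\subsection{The DGS gradient}
Fix an orthonormal basis $\bm\xi_1,\dots,\bm\xi_d$ and a smoothing radius $\sigma>0$. The cross sections of $\phi$, $\epsilon$ and $F$ at a point $\bm x$ are
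\[
p_i(y)=\phi(\bm x+y\bm\xi_i),\qquad \eta_i(y)=\epsilon(\bm x+y\bm\xi_i),\qquad G_i=p_i+\eta_i .
\]
For a real random variable $Z$ and a function $f$ on $\R$, put
\[
D_Z[f]=\frac1\sigma\,\E\big[Zf(\sigma Z)\big].
\]
If $N$ is a standard Gaussian variable, then $D_N[f]$ is the derivative at $y=0$ of the smoothed function $y\mapsto\E f(y+\sigma N)$. The DGS gradient of $F$ at $\bm x$ is $\sum_i D_N[G_i]\,\bm\xi_i$.

\subsection{The Gauss--Hermite estimator as a random variable}
Let $v_m$ and $w_m$ be the nodes and weights of the $M$-point GH rule for the weight $e^{-v^2}$. This rule is symmetric, has positive weights, and is exact for polynomials of degree less than $2M$ \cite[Section 3.4]{Sz}. Let $Z_M$ take the value $\sqrt2\,v_m$ with probability $w_m/\sqrt\pi$. Then $Z_M$ is symmetric and
\begin{equation}\label{eq:match}
\E Z_M^k=\E N^k\qquad\text{for } 0\le k<2M .
\end{equation}
Since $Z_2=\pm1$, each of the variables $Z=N,Z_2,Z_3,\dots$ satisfies
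\begin{equation}\label{eq:mom}
\E Z=0,\qquad \E Z^2=1,\qquad \E Z^4\le3,\qquad \E|Z|^3\le2 ,
\end{equation}
where the last bound follows by Cauchy--Schwarz.

\subsection{The gradient descent scheme}
The GH estimator of the DGS gradient is obtained by writing $Z_M$ for $N$. With a step size $\lambda$, the algorithm of \cite{TDZ} is thus
\begin{equation}\label{alg}
\bm x_{t+1}=\bm x_t-\lambda\bm g_t,\qquad \bm g_t=\sum_{i=1}^d D_{Z_M}[G_i]\,\bm\xi_i ,
\end{equation}
with the cross sections taken at $\bm x_t$. We use the abbreviations
\[
r_t=\|\bm x_t-\bm x^*\|,\qquad q_M=\frac{\sqrt\pi\,M!}{2^M(2M)!}.
\]

\section{The noise model and bounds on its DGS gradient}\label{sec:noise}
For $\alpha,\gamma_1>0$, let $\mathcal P$ be the class of continuously differentiable functions $\eta:\R\to\R$ with period $1/\alpha$ and $|\eta'|\le\gamma_1$. The periodic noise model requires that every cross section $\eta_i$ belong to $\mathcal P$.

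\subsection{Exact smoothing}
We use the maximum principle in its basic form \cite[Section 2.3]{Ev}: if two solutions of the heat equation, continuous on a closed space-time rectangle, are ordered at the initial time and at both spatial endpoints, then they are ordered on the whole rectangle.

\begin{proposition}[Periodic noise]\label{prop:exact}
For all $\eta\in\mathcal P$ and $\sigma>0$,
\[
|D_N[\eta]|\le\frac\pi2\,\gamma_1e^{-2\pi^2\alpha^2\sigma^2}.
\]
\end{proposition}

\begin{proof}
The odd part of $\eta$ lies in $\mathcal P$ and has the same value of $D_N$, so assume that $\eta$ is odd. Both
\[
u(s,y)=\E\,\eta(y+\sqrt s\,N)\qquad\text{and}\qquad
w(s,y)=\frac{\gamma_1}{4\alpha}\,e^{-2\pi^2\alpha^2s}\sin(2\pi\alpha y)
\]
solve the heat equation $u_s=\frac12u_{yy}$. They are odd and $1/\alpha$-periodic in $y$, so they vanish at $y=0$ and $y=\frac1{2\alpha}$. Between these points, the concavity of the sine gives
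\[
|u(0,y)|=|\eta(y)|\le\gamma_1\min\Big\{y,\ \frac1{2\alpha}-y\Big\}\le w(0,y).
\]
By the maximum principle, $|u(\sigma^2,y)|\le w(\sigma^2,y)$ on the same interval. Divide by $y$ and let $y\downarrow0$.
\end{proof}

\begin{remark}
This bound takes the place of \cite[Proposition 3.1]{TDZ} with $n=1$. The prefactor stated there tends to $\frac12$ as $\alpha\sigma\to\infty$, because the Fourier coefficients are normalized with $\alpha/2$ instead of $2\alpha$. The example $\eta(y)=\frac{\gamma_1}{2\pi\alpha}\sin(2\pi\alpha y)$ shows that no prefactor below $1$ is valid. As we will see, $\pi/2$ is small enough to give the theorem with its stated constants.
\end{remark}

\subsection{Smoothing by quadrature}
The next result transfers the bound to the GH estimator, with no further smoothness.

\begin{proposition}[Periodic noise under the GH rule]\label{prop:GH}
There is a constant $K$, depending only on $L$, $\alpha$ and $\gamma_1$, such that for all $\eta\in\mathcal P$, $M\ge2$ and $\sigma>0$,
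\begin{equation}\label{eq:GH}
|D_{Z_M}[\eta]|\le Kq_M\sigma^{2M-1}+L\sigma+\frac\pi2\,\gamma_1e^{-2\pi^2\alpha^2\sigma^2}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:match}, each moment of $Z_M$ converges to that of $N$. Hence $Z_M\to N$ in distribution (the method of moments), and we may realize these variables on one probability space so that $Z_M\to N$ almost surely (Skorokhod's theorem); see \cite[Theorems 30.2 and 25.6]{Bi}. The fourth moments are bounded, so $\kappa_M:=(\E|Z_M-N|^2)^{1/2}\to0$.

Subtracting a constant, assume $\eta(0)=0$, and put $h(z)=\eta(\sigma z)/\sigma$. Then $h$ is $\gamma_1$-Lipschitz and $|h(z)|\le\gamma_1|z|$. Therefore $|D_{Z_M}[\eta]|\le\gamma_1$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:couple}
\big|D_{Z_M}[\eta]-D_N[\eta]\big|
=\big|\E\big[(Z_M-N)h(Z_M)+N\big(h(Z_M)-h(N)\big)\big]\big|\le2\gamma_1\kappa_M .
\end{equation}
Let $\sigma_*=1/(8\alpha)$. If $\sigma\le\sigma_*$, the last term of \eqref{eq:GH} is at least $\frac\pi2e^{-1/3}\gamma_1>\gamma_1$, and we are done. To treat $\sigma>\sigma_*$, choose $K\ge0$ such that
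\[
2\gamma_1\kappa_M\le Kq_M\sigma_*^{2M-1}+L\sigma_*\qquad\text{for all }M\ge2 .
\]
This is possible because $2\gamma_1\kappa_M>L\sigma_*$ for only finitely many $M$. The right side increases when $\sigma_*$ is replaced by $\sigma$, so \eqref{eq:couple} and Proposition \ref{prop:exact} give \eqref{eq:GH}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
We begin with two lemmas that do not involve the noise model.

\begin{lemma}\label{lem:step}
If $0<\lambda\le1/L$ and $\|\bm g_t-\nabla\phi(\bm x_t)\|\le b$, then
\[
r_{t+1}^2\le(1-\lambda\tau)\,r_t^2+\lambda\tau\,(b/\tau)^2 .
\]
\end{lemma}

\begin{proof}
The map $\bm x\mapsto\bm x-\lambda\nabla\phi(\bm x)$ fixes $\bm x^*$ and is $(1-\lambda\tau)$-Lipschitz. Indeed, if $\phi\in C^2$, its Jacobian is symmetric with eigenvalues in $[0,1-\lambda\tau]$. The general case follows by mollifying $\phi$, which preserves Assumption \ref{as:phi}. Thus $r_{t+1}\le(1-\lambda\tau)r_t+\lambda\tau\,(b/\tau)$, and the claim follows from the convexity of the square.
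\end{proof}

\begin{lemma}\label{lem:bias}
If $Z$ satisfies \eqref{eq:mom}, then $|D_Z[p_i]-p_i'(0)|\le L\sigma$.
\end{lemma}

\begin{proof}
We have $|p_i(y)-p_i(0)-p_i'(0)y|\le Ly^2/2$, and $D_Z$ sends an affine function to its slope. The error is therefore at most $\frac12L\sigma\,\E|Z|^3\le L\sigma$.
\end{proof}

\subsection{Periodic noise}
We can now prove \cite[Theorem 4.4]{TDZ}.

\begin{theorem}[Convergence under periodic noise]\label{thm:main}
Let $F=\phi+\epsilon$, where $\phi$ satisfies Assumption \ref{as:phi} and all cross sections of $\epsilon$ along $\bm\xi_1,\dots,\bm\xi_d$ lie in $\mathcal P$. Run \eqref{alg} with $\lambda=1/(16L)$, $\sigma>0$ and $M\ge2$. Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|\bm x_{t+1}-\bm x^*\|^2\le\Big(1-\frac\tau{32L}\Big)^{t+1}\|\bm x_0-\bm x^*\|^2+\delta_\sigma ,
\end{equation}
where, with a constant $C$ depending only on $L$, $\alpha$ and $\gamma_1$,
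\begin{align*}
\delta_\sigma&=\Big(\frac4{\tau^2}+\frac1{4L\tau}\Big)\Big(\frac{C\pi(M!)^2d}{4^M((2M)!)^2}\,\sigma^{4M-2}+d\,R_\sigma\Big),\\
R_\sigma&=48L^2\sigma^2+\frac32\,\gamma_1^2e^{-4\pi^2\alpha^2\sigma^2}\Big(1+\frac1{8\pi\alpha^2\sigma^2}\Big).
\end{align*}
Moreover, with $\ell=\log\dfrac{\pi\alpha\gamma_1}{2\sqrt2\,L}$, the following hold.
\begin{itemize}
\item If $\alpha>\dfrac{2\sqrt2\,L}{\pi\gamma_1}$ and $\sigma=\dfrac{\sqrt\ell}{\sqrt2\,\pi\alpha}$, then $R_\sigma\le\dfrac{30L^2}{\pi^2\alpha^2}\Big(\ell+\dfrac1\ell\Big)$.
\item If $\alpha\le\dfrac{2\sqrt2\,L}{\pi\gamma_1}$ and $\sigma=\dfrac1\alpha$, then $R_\sigma\le\dfrac{64L^2}{\alpha^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
The coordinate of $\bm g_t-\nabla\phi(\bm x_t)$ along $\bm\xi_i$ is $D_{Z_M}[G_i]-p_i'(0)$. By Lemma \ref{lem:bias} and Proposition \ref{prop:GH},
\begin{equation}\label{eq:coord}
\big|D_{Z_M}[G_i]-p_i'(0)\big|\le E_\sigma:=Kq_M\sigma^{2M-1}+2L\sigma+\frac\pi2\,\gamma_1e^{-2\pi^2\alpha^2\sigma^2}.
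\end{equation}
Lemma \ref{lem:step} with $b=\sqrt d\,E_\sigma$ and induction on $t$ give
\begin{equation}\label{eq:sharp}
r_t^2\le\Big(1-\frac\tau{16L}\Big)^tr_0^2+\frac{d\,E_\sigma^2}{\tau^2}.
\end{equation}
Since $(a_1+a_2+a_3)^2\le4a_1^2+4a_2^2+2a_3^2$ and $\pi^2/8<3/2$,
\[
E_\sigma^2\le4\Big(K^2q_M^2\sigma^{4M-2}+4L^2\sigma^2+\frac{\pi^2}8\gamma_1^2e^{-4\pi^2\alpha^2\sigma^2}\Big)\le4\big(K^2q_M^2\sigma^{4M-2}+R_\sigma\big).
\]
This proves \eqref{eq:main} with $C=K^2$.

The last two claims are substitutions. In the first case,
\[
R_\sigma=\frac{L^2}{\pi^2\alpha^2}\Big(24\ell+12+\frac{3\pi}\ell\Big),
\]
and $12\le6(\ell+1/\ell)$. In the second, $\gamma_1\le L/\alpha$, so $R_\sigma\le48L^2/\alpha^2+3\gamma_1^2\le51L^2/\alpha^2$.
\end{proof}

The intermediate estimate \eqref{eq:sharp} is stronger than \eqref{eq:main}. It has $\tau/(16L)$ in place of $\tau/(32L)$, and its noise term stays bounded as $\sigma\to0$.

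\begin{remark}[The constant $C$ and the case $M=1$]\label{rem:C}
In \cite{TDZ}, the constant $C$ comes from the quadrature bound
\begin{equation}\label{eq:Q}
\big|D_{Z_M}[G_i]-D_N[G_i]\big|\le Kq_M\sigma^{2M-1},
\end{equation}
with an unspecified $K$ independent of $M$ and $\sigma$. The hypotheses do not imply this bound. For $d=1$, $\phi(y)=y^2+\frac12y|y|$, $\epsilon=0$ and $M=2$, its left side at the origin is $(\sqrt{2/\pi}-\frac12)\sigma$, which is not $O(\sigma^3)$. Our proof does not use \eqref{eq:Q}.

Suppose, however, that \eqref{eq:Q} is granted at the iterates for some $K$. Then \eqref{eq:coord} follows with that $K$ directly from Proposition \ref{prop:exact} and Lemma \ref{lem:bias} with $Z=N$. The theorem then holds for every $M\ge1$ with $C=K^2$, where the argument of \cite{TDZ} gives $3K^2$. So both readings of the original statement are covered. Without \eqref{eq:Q}, the case $M=1$ has to be excluded, since $Z_1=0$ and the iterates never move.
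\end{remark}

\subsection{Other noise models}
The same two lemmas give the error estimates for the remaining models of \cite{TDZ}. We keep $\lambda=1/(16L)$.

\medskip
\emph{Bandlimited noise.} Suppose each $\eta_i$ is continuous and integrable, and that its Fourier transform $\widehat\eta_i(u)=\int\eta_i(y)e^{-2\pi\mathrm{i}uy}dy$ is bounded by $\gamma$ and vanishes on $(-\alpha_0,\alpha_0)$. As in \cite{TDZ}, Parseval's identity gives
\[
|D_N[\eta_i]|\le\gamma\int_{|u|\ge\alpha_0}2\pi|u|\,e^{-2\pi^2\sigma^2u^2}du=\frac\gamma{\pi\sigma^2}\,e^{-2\pi^2\alpha_0^2\sigma^2}.
\]
For this model we do assume \eqref{eq:Q}, on which \cite{TDZ} also relies. Lemmas \ref{lem:step} and \ref{lem:bias} then yield
\[
r_t^2\le\Big(1-\frac\tau{16L}\Big)^tr_0^2+\frac{3d}{\tau^2}\Big(K^2q_M^2\sigma^{4M-2}+L^2\sigma^2+\frac{\gamma^2}{\pi^2\sigma^4}\,e^{-4\pi^2\alpha_0^2\sigma^2}\Big).
\]
This implies the estimate of \cite[Theorem 4.5]{TDZ}, with $\bm x_t$ on its left side read as $\bm x_{t+1}$.

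\medskip
\emph{Diminishing noise.} Suppose $|\epsilon(\bm x)|\le\beta\|\bm x-\bm x^*\|^2$ with $\beta>0$, and let $M\ge2$. Put $S=(2\pi L^2+\beta^2)^{1/2}$, take any $\tilde r_0>0$ with $\tilde r_0\ge r_0$, and take any
\[
\rho\ge1-\frac\tau{16L}+\frac{d\beta S}{\tau L}.
\]
Let $\tilde r_t=\rho^{t/2}\tilde r_0$, and use the radius $\sigma_t=\tilde r_t\sqrt{\beta/(2S)}$ at step $t$. We claim that $r_t\le\tilde r_t$ for all $t$. By the symmetry of $Z_M$ and \eqref{eq:mom},
\[
|D_{Z_M}[\eta_i]|\le\frac\beta{\sigma_t}\,\E\big[|Z_M|(r_t^2+\sigma_t^2Z_M^2)\big]\le\frac{\beta r_t^2}{\sigma_t}+2\beta\sigma_t .
\]
If $r_t\le\tilde r_t$, then Lemma \ref{lem:bias} and $L+2\beta\le3S$ bound each coordinate of $\bm g_t-\nabla\phi(\bm x_t)$ by $3S\sigma_t+\beta\tilde r_t^2/\sigma_t\le4\sqrt{\beta S}\,\tilde r_t$. Lemma \ref{lem:step} gives $r_{t+1}^2\le\rho\,\tilde r_t^2$, which proves the claim. The admissible choice
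\[
\rho=1-\frac\tau{32L}+\Big(\frac6{\tau L}+\frac3{8L^2}\Big)\frac{d\beta S}\pi
\]
gives the estimate of \cite[Theorem 4.7]{TDZ}, whose condition on $\beta$ says exactly that $\rho<1$. Here \eqref{eq:Q} was not needed, and two nodes suffice.

\section{Conclusion}\label{sec:end}
The convergence theorem of \cite{TDZ} for periodic noise follows from a comparison with one sine wave, a Taylor estimate and a contraction. The only properties of the GH rule that enter are the positivity of its weights and its moments, so the theorem holds under its stated smoothness assumptions. By \eqref{eq:couple}, the term containing $C$ can be dropped once $2\gamma_1\kappa_M\le L\sigma$. We have not estimated $\kappa_M$, and a rate for it would turn this condition into an explicit number of nodes.

\begin{thebibliography}{99}

\bibitem{AC} B.~Andrews and J.~Clutterbuck, \emph{Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable}, J. Differential Equations, 246 (2009), pp.~4268--4283; arXiv:1306.1278.

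\bibitem{Bi} P.~Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{Ev} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{FBS} A.~A. Farzin, P.~Braun, and I.~Shames, \emph{From cursed to competitive: closing the ZO--FO gap via input-to-state stability}, arXiv:2604.25372, 2026.

\bibitem{KSG} Y.~Kazashi, Y.~Suzuki, and T.~Goda, \emph{Sub-optimality of Gauss--Hermite quadrature and optimality of the trapezoidal rule for functions with finite smoothness}, arXiv:2202.11420, 2022.

\bibitem{Kr} S.~N. Kruzhkov, \emph{Nonlinear parabolic equations with two independent variables}, Trudy Moskov. Mat. Obshch., 16 (1967), pp.~329--346.

\bibitem{MG} N.~M\"uller and T.~Glasmachers, \emph{Non-local optimization: imposing structure on optimization problems by relaxation}, arXiv:2011.06064, 2020.

\bibitem{NS} Yu.~Nesterov and V.~Spokoiny, \emph{Random gradient-free minimization of convex functions}, Found. Comput. Math., 17 (2017), pp.~527--566.

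\bibitem{SLB} M.~Schmidt, N.~Le~Roux, and F.~Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, arXiv:1109.2415, 2011.

\bibitem{SDW} A.~Starnes, A.~Dereventsov, and C.~Webster, \emph{Gaussian smoothing gradient descent for minimizing functions (GSmoothGD)}, arXiv:2311.00521, 2023.

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{TDZ} H.~Tran, Q.~Du, and G.~Zhang, \emph{Convergence analysis for a nonlocal gradient descent method via directional Gaussian smoothing}, arXiv:2302.06404, 2023.

\bibitem{ZTLZ} J.~Zhang, H.~Tran, D.~Lu, and G.~Zhang, \emph{Enabling long-range exploration in minimization of multimodal functions}, in Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence, 2021.

\end{thebibliography}

\end{document}
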